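# Almost sure upper limits of the statistics of Student and Hotelling, and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theorems for Student's statistic $t(n)$ and for other functions of $(\sum X_i,\sum X_i^2)$ usually start from a domain of attraction. We determine the almost sure upper limit of $t(n)$ for every nondegenerate i.i.d. sequence, with no condition on moments, tails or symmetry. It is always one of

$$-\infty,\ -1,\ 1,\ \sqrt2,\ \sqrt3,\ \sqrt4,\ \dots,\ +\infty,$$

and an explicit series test decides which. Every value $\sqrt r$ occurs for a distribution with mean zero. For i.i.d. vectors in $\mathbb R^d$ that are not concentrated on a hyperplane, we show that the upper limit of Hotelling's statistic is infinite or an integer not smaller than $d$. Here too we give an explicit test; finite values require slowly varying tails. We apply the results to repeated $t$-tests, to the sample coefficient of variation and, for $X\ge0$, to the vector $(X,X^2,\dots,X^d)$.

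**Keywords and Phrases**

Student's statistic, Hotelling's statistic, self-normalized sums, almost sure limit points, sample coefficient of variation, repeated testing

# 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables that are not a.s. constant, and let $\overline F(x)=P(X>x)$. We write

$$S(n)=\sum_{i=1}^nX_i,\qquad Q(n)=\sum_{i=1}^nX_i^2,\qquad R(n)=\frac{S(n)}{\sqrt{Q(n)}},$$

with $0/0=0$. If $\overline X$ and $s^2$ are the sample mean and the sample variance, then $t(n)=\sqrt n\,\overline X/s$ is Student's statistic and $SV(n)=s/\overline X$ is the sample coefficient of variation. We also put $T(n)=Q(n)/S^2(n)$. Since

$$t(n)=R(n)\sqrt{\frac{n-1}{n-R^2(n)}},\tag{1}$$

the sequences $t(n)$ and $R(n)$ have the same limit points in $[-\infty,\infty]$.

Omey [14] derived the limit laws of $T(n)$, $SV(n)$ and $t^2(n)$ when $X\ge 0$ and $(X,X^2)$ is in a bivariate domain of attraction. For real $X$ see [15] and [2], for the central case see [3] and [5], and for Hotelling's statistic see [19]. The laws of the iterated logarithm for $t(n)$ in [7], [18] and [6] also need regularity, such as a domain of attraction or stochastic boundedness of $R(n)$.

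Here we ask which levels $t(n)$ exceeds infinitely often when the distribution is arbitrary. This is the question of whether a $t$-test that is repeated as the data accumulate keeps rejecting, cf. Anscombe [1]. Three earlier results are close to it.

- Kesten [9] and Erickson [4] determined $\limsup S(n)/n$ when $E|X|=\infty$.
- Following Maller and Resnick [13], Pruitt [17] proved that $\limsup |S(n)|/\max_{i\le n}|X_i|$ is an integer or infinite. It is the supremum of the $j$ for which $\sum_k P(|X|\le 2^{k+1}\mid |X|>2^k)^j=\infty$. The idea that such a limit counts nearly equal large observations is taken from his paper. His theorem is one-dimensional and ignores signs, and its finite values occur only for slowly varying tails.
- Kesten and Maller [11] gave integral tests for the strong law for trimmed sums. They also found a random walk with mean zero that becomes transient when its largest step is removed.

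Theorem 3 below solves the one-sided problem for every nondegenerate distribution. If $\limsup t(n)$ is finite, it equals $-1$ or $\sqrt r$ for a positive integer $r$. One series test covers all cases, including those in which positive and negative observations cancel. In particular, for each $r$ there is a distribution with $E(X)=0$ and $\limsup t(n)=\sqrt r$ a.s.

Theorem 4 solves the corresponding problem for Hotelling's statistic, for every distribution in $\mathbb R^d$ that is not concentrated on a hyperplane. This statistic is the maximum of $t^2(n)$ over all linear projections of the data. The best projection depends on the sample, and different directions may have unrelated scales, so one-dimensional results do not give its upper limit. We show that this limit is nevertheless an integer or infinite.

Section 2 contains two lemmas on sums with a few large terms. The main theorems are proved in Section 3 and applied in Section 4. Section 5 has some concluding remarks.

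We write $E(Y;A)$ for $E(Y1_A)$. The letter $C$ denotes constants that may depend on the distribution and on fixed parameters, but not on $k$ or $n$.

# 2 Sums with a few large terms

We use two classical facts. First, by the Hewitt–Savage zero-one law, the event that a sequence of symmetric statistics visits a given Borel set infinitely often has probability 0 or 1. All upper limits below are therefore a.s. constant. Second, we use the lemma of Kochen and Stone [12]: if $\sum P(A_k)=\infty$ and $P(A_k\cap A_l)\le CP(A_k)P(A_l)$ for $k\ne l$, then $P(A_k\text{ i.o.})>0$.

Following Pruitt [16], for a real random variable $\xi$ we put

$$h(\xi)=P(|\xi|>1)+E(\xi^2;|\xi|\le1)+|E(\xi;|\xi|\le1)|.$$

This is positive unless $\xi=0$ a.s., and it tends to 0 when $\xi\to0$ in probability.

**Lemma 1** *Let $0<\varepsilon<1$, $1\le j\le n$ and $nh(\xi)\le\varepsilon^2/16$, and let $I\subset(\varepsilon,\infty)$ be an interval. Take $n$ independent copies of $\xi$. Let $A$ be the event that exactly $j$ of them lie in $I$, while the others have a sum in $[-\varepsilon,\varepsilon]$ and a sum of squares at most $\varepsilon^2$. Then*

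$$P(A)\ge\frac12\binom njP(\xi\in I)^j.$$

**Proof.** Fix $n-j$ of the copies and truncate them at 1. The truncation changes one of them with probability at most $nh(\xi)$. The truncated sum has a mean of modulus at most $\varepsilon/2$ and a variance at most $nh(\xi)$. The truncated sum of squares has a mean at most $nh(\xi)$. By the inequalities of Chebyshev and Markov, the two conditions on these copies fail with probability at most $6nh(\xi)/\varepsilon^2<1/2$. When they hold, none of these copies is in $I$. Different choices of the remaining $j$ copies thus give disjoint events. ∎

The next lemma is in the spirit of the criteria for $P(S(n)>0)\to1$ in [10].

**Lemma 2** *Let $\xi_k\to0$ in probability, with $h_k=h(\xi_k)>0$. Let $R_k(n)$ be the statistic $R(n)$ formed from $n$ independent copies of $\xi_k$. Suppose that for some $L>0$ we have $P(R_k(n_k)>L)\to0$ whenever $n_k\to\infty$. Then*

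*(i) $P(\eta<\xi_k\le1/\eta)=o(h_k)$ for $0<\eta<1$;*

*(ii) $\limsup_k E(\xi_k;|\xi_k|\le\eta)/h_k\le0$ for $0<\eta\le1$;*

*(iii) $\lim_{\eta\downarrow0}\limsup_kE(\xi_k^2;|\xi_k|\le\eta)/h_k=0$.*

**Proof.** (i) Use Lemma 1 with $\varepsilon=\eta$, $I=(\eta,1/\eta]$ and $n_k=\lfloor\eta^2/(16h_k)\rfloor$. On $A$ we have $R_k(n_k)\ge\eta^2(j-1)/\sqrt{j+1}$, which exceeds $L$ for a large fixed $j$. Hence $n_kP(\xi_k\in I)\to0$.

(ii) Fix $a>0$ and take $n_k=\lfloor a/h_k\rfloor$. Since $P(|\xi_k|>\eta)\le h_k/\eta^2$, the probability that all $n_k$ copies lie in $[-\eta,\eta]$ stays away from 0. We condition on this event, and write $S$ and $Q$ for the sum and the sum of squares. The summands are still i.i.d., and

$$P(S>L\sqrt Q)\to0,\qquad Var(S)\le E(Q)\le a+o(1).\tag{2}$$

Suppose that $E(\xi_k;|\xi_k|\le\eta)\ge\delta h_k$ along a subsequence, where $\delta>0$. For large $k$ in it, with probability at least $1/2$ we have $S\ge a\delta-4\sqrt a$ and $Q\le9a$. For large $a$ this contradicts (2).

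(iii) Suppose that the limit exceeds $2\delta>0$. Condition as in (ii), with $a=1$. We have $|E(\xi_k;|\xi_k|\le\eta)|\le h_k/\eta$, so that $E(Q)-Var(S)\to0$. For each $\eta$ we thus have $Var(S)\ge\delta$ along a subsequence. By (i),

$$E(\xi_k;|\xi_k|\le\eta)\ge E(\xi_k;|\xi_k|\le1)-P(\eta<\xi_k\le1)\ge-h_k-o(h_k),$$

so that $E(S)\ge-2$ for large $k$. Along the subsequence, the Berry–Esseen theorem gives

$$P(S>2L)\ge1-\Phi\big((2L+2)/\sqrt\delta\big)-2\eta/\sqrt\delta,$$

where $\Phi$ is the standard normal distribution function. For large $k$ we also have $E(Q)\le2$ and $Var(Q)\le2\eta^2$, whence $P(Q>4)\le\eta^2$. If $\eta$ is small, $P(S>2L,Q\le4)$ stays away from 0 along the subsequence. This contradicts (2). ∎

# 3 The upper limits

## 3.1 Univariate case

For $k\ge0$ define

$$p_k=P(2^k<X\le2^{k+1}),\qquad D_k=P(|X|>2^k)-2^{-k}E(X;|X|\le2^k).$$

Put $w_k=p_k/D_k$ if $D_k>p_k$, and $w_k=1$ otherwise. The *index* of $X$ is

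$$r=\sup\Big\{j\in\{1,2,\dots\}:\ \sum_{k}w_k^j=\infty\Big\},$$

with $r=0$ if $\sum w_k<\infty$.

**Theorem 3** *Suppose that $X$ is not a.s. constant. The following statements hold with probability one.*

*(i) If $1\le r\le\infty$, then $\limsup t(n)=\sqrt r$. If moreover $r<\infty$, each of $1,\sqrt2,\dots,\sqrt r$ is a limit point of $t(n)$.*

*(ii) If $r=0$ and $E|X|=\infty$, then $\limsup t(n)=-1$.*

*(iii) If $r=0$ and $E|X|<\infty$, then $E(X)<0$ and $t(n)\to-\infty$.*

**Proof.** By (1) we may work with $R(n)$. Put $\xi_k=X/2^k$ and $h_k=h(\xi_k)$.

*Step 1. If $\limsup R(n)<\infty$, then $w_k\to0$.*

Lemma 2 applies, because $R(n)$ is scale invariant. Let $b_k=-E(\xi_k;|\xi_k|\le1)$. For $0<\eta<1$, parts (i) and (ii) of that lemma give

$$b_k\ge E(|\xi_k|;-1\le\xi_k<-\eta)-o(h_k)\ge E(\xi_k^2;\eta<|\xi_k|\le1)-o(h_k).$$

Part (iii) then gives $b_k\ge E(\xi_k^2;|\xi_k|\le1)-o(h_k)$. Since $D_k=P(|\xi_k|>1)+b_k$, we find that $h_k\le2D_k+o(h_k)$. Finally $p_k=o(h_k)$ by part (i), and so $w_k\to0$.

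*Step 2. Consequences of $w_k\to0$.*

Let $\psi(u)=u$ for $|u|\le1$ and $\psi(u)=-1$ for $|u|>1$, so that $D_k=-E\psi(\xi_k)$. The function $\psi(u)-2\psi(u/2)$ is nonnegative on $[-2,1]$, is at least $-3$ on $(1,2]$, and equals 1 elsewhere. Hence

$$2D_{k+1}\ge D_k-3p_k+P(|X|>2^{k+1}).\tag{3}$$

Assume that $w_k\to0$, and choose $k_0\ge1$ such that $w_k\le1/9$ for $k\ge k_0-1$. From (3), for $k_0\le i\le k$ we get

$$0<D_i\le3^{k-i}D_k,\qquad P(|X|>2^k)\le2D_k.$$

In particular $4^{-k}\le C(3/4)^kD_k$. It follows that $|b_k|\le3D_k$ and that

$$E(\xi_k^2;|\xi_k|\le1)\le4^{k_0-k}+\sum_{k_0\le i<k}4^{i+1-k}\,2D_i\le CD_k.$$

So there is a constant $C_0\ge1$ with

$$D_k\le h_k\le C_0D_k,\qquad k\ge k_0.\tag{4}$$

The same calculation with $p_i=w_iD_i$ in place of $2D_i$ gives

$$\beta_k:=4^{-k}+E(\xi_k^2;0<\xi_k\le1)\le CD_k\overline w_k,\tag{5}$$

where $\overline w_k=(3/4)^k+\sum_{0\le i<k}(3/4)^{k-i}w_i$. By Young's inequality, $\sum w_k^j<\infty$ implies $\sum\overline w_k^{\,j}<\infty$.

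*Step 3. Assume that $w_k\to0$, and let $\tau_k$ be the first $n$ with $|X_n|>2^k$. Then for $0<\delta<1$ and $k\ge k_0$,*

$$P\big(S(n)>\delta2^k\text{ for some }n<\tau_k\big)\le C\delta^{-2}\,\overline w_k.\tag{6}$$

Write $\xi=\xi_k$ and $f(z)=(z^+)^2$. We first show that

$$E(f(z+\xi);|\xi|\le1)\le f(z)+C\beta_k1_{\{z>-1\}},\qquad z\le1.\tag{7}$$

For $z\le-1$ the left side vanishes. For $-1<z\le C_02^{k_0-k}$ it is at most $2(z^+)^2+2E(\xi^2;0<\xi\le1)\le C\beta_k$.

In the remaining case choose $i$ such that $a=2^{i-k}$ satisfies $C_0a\le z<2C_0a$. Then $k_0\le i\le k$. Let $\xi'=a\psi(\xi_i)$. We have $E(\xi')=-aD_i$, and (4) gives $E(\xi'^2)\le C_0a^2D_i$. Therefore $E(z+\xi')^2\le z^2$. If $\xi\le a$, then $\xi\le\xi'$ and $f(z+\xi)\le(z+\xi')^2$. If $a<\xi\le1$, then $f(z+\xi)\le(2C_0+1)^2\xi^2$. This proves (7).

Next let $\lambda=1/(2C_0)$. Using (4) and $e^u\le1+u+u^2$ for $|u|\le1$, we obtain

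$$E(e^{\lambda\xi};|\xi|\le1)\le1-\lambda D_k+\lambda^2C_0D_k=1-\lambda D_k/2.$$

With $Z_n=S(n)/2^k$, it follows that

$$\sum_{n\ge0}P(n<\tau_k,Z_n>-1)\le e^\lambda\sum_{n\ge0}(1-\lambda D_k/2)^n\le C/D_k.\tag{8}$$

Let $\sigma$ be the first $n$ with $Z_n>\delta$, and put $Y_n=f(Z_{n\wedge\sigma})1_{\{n\wedge\sigma<\tau_k\}}$. Then $Y_0=0$, and (7) gives

$$E(Y_{n+1})-E(Y_n)\le C\beta_kP(n<\tau_k,Z_n>-1).$$

Summing and using (8), we find that $\delta^2P(\sigma<\tau_k)\le C\beta_k/D_k$. Now (6) follows from (5).

*Step 4. If $j\ge0$ is an integer and $\sum w_k^{j+1}<\infty$, then $\limsup R(n)\le\sqrt j$.*

If $X$ is bounded, then $-E(X)=2^kD_k>0$ for large $k$, and the claim is clear. Otherwise $M(n)=\max_{i\le n}|X_i|\to\infty$ a.s. We use successive stopping times, as in Hoffmann-Jørgensen [8]. For given $k$ and $\delta$, let $\sigma_0=0$ and let $\sigma_{l+1}$ be the first $n>\sigma_l$ with $S(n)-S(\sigma_l)>\delta2^k$. By the strong Markov property and (6),

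$$P(\sigma_{j+1}<\tau_k)\le(C\delta^{-2}\,\overline w_k)^{j+1}.$$

This is summable in $k$. So a.s. $\sigma_{j+1}\ge\tau_k$ for all large $k$.

For large $n$ choose $k$ with $2^{k-1}<M(n)\le2^k$. Then $n<\tau_k\le\sigma_{j+1}$. Splitting the sum at the times $\sigma_l$ and using the Cauchy–Schwarz inequality, we get

$$S(n)\le\sum_{l\ge1:\,\sigma_l\le n}X_{\sigma_l}+(j+1)\delta2^k\le\big(\sqrt j+2(j+1)\delta\big)\sqrt{Q(n)}.\tag{9}$$

Let $\delta\downarrow0$.

*Step 5. If $j\ge1$ and $\sum(p_k/h_k)^j=\infty$, then $\sqrt j$ is a.s. a limit point of $R(n)$.*

Let $\varepsilon=1/N$ for an integer $N\ge2$. Choose an interval $I_k\subset(1,2]$ of length $\varepsilon$ with $q_k=P(\xi_k\in I_k)\ge\varepsilon p_k$. Put $n_k=\lfloor\varepsilon^2/(16h_k)\rfloor$, which tends to infinity. For large $k$, let $A_k$ be the event of Lemma 1 for $I_k$ and the variables $X_i/2^k$, $i\le n_k$. Then $\sum P(A_k)=\infty$. For $k\ne l$ the intervals $2^kI_k$ and $2^lI_l$ are disjoint, so a union bound gives

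$$P(A_k\cap A_l)\le\binom{n_k}jq_k^j\binom{n_l}jq_l^j\le4P(A_k)P(A_l).$$

Hence $P(A_k\text{ i.o.})>0$. On $A_k$ we have $|R(n_k)-\sqrt j|\le C_j\varepsilon$, where $C_j$ depends only on $j$. The claim follows from the zero-one law.

*Step 6. Conclusion.*

(i) If $w_k\not\to0$, then $r=\infty$ and Step 1 applies. If $w_k\to0$, then by (4) $w_k$ and $p_k/h_k$ have the same order, and Steps 4 and 5 apply.

(ii) Let $m_k=E\min(|X|,2^k)$ and $c_k=2^kp_k/m_k$. Here $m_k$ increases to infinity and $2^{-k}m_k$ decreases. Also $2^kD_k\le m_k$ and $2^kh_k\le2m_k$. Splitting the expectation over dyadic intervals gives

$$E\min(X^+,2^k)\le1+2\sum_{i<k}c_im_i+m_k\sum_{i\ge k}c_i.$$

By Kronecker's lemma,

$$\sum c_k<\infty\quad\Longrightarrow\quad E\min(X^+,2^k)=o(m_k).\tag{10}$$

Since $c_k\le w_k$, both statements in (10) hold.

Fix $l\ge1$, consider $X'=2^lX^+-X^-$, and mark its characteristics with a prime. We have $p_k'=p_{k-l}$ and

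$$2^kD_k'\ge E\min(X^-,2^k)-2^lE\min(X^+,2^k)\sim m_k.$$

Hence $w_k'\le2^{l+1}c_{k-l}$ for large $k$. Step 4 with $j=0$ shows that $\limsup\sum_{i\le n}X_i'/\sum_{i\le n}|X_i'|\le0$. This means that $\limsup\sum_{i\le n}X_i^+/\sum_{i\le n}X_i^-\le2^{-l}$. As $l$ is arbitrary, $S(n)\sim-\sum_{i\le n}|X_i|$, and so $\limsup R(n)\le-1$.

The conclusion of (10) cannot hold for both $X$ and $-X$. So the series in (10) diverges for $-X$. Step 5, applied to $-X$ with $j=1$, shows that $-1$ is a limit point of $R(n)$.

(iii) We have $2^kD_k\to-E(X)$. By (3), for large $k$,

$$2^{k+1}D_{k+1}\ge(1-3w_k)2^kD_k>0.\tag{11}$$

Since $\sum w_k<\infty$, we get $E(X)<0$. Also $Q(n)\le M(n)\sum_{i\le n}|X_i|=o(n^2)$ a.s. Hence $R(n)\to-\infty$. ∎

**Remarks.**

1) Applied to $-X$, the theorem gives $\liminf t(n)$. In particular, the only possible almost sure limits of $t(n)$ are $\pm1$ and $\pm\infty$.

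2) Suppose that $r\ge1$. Steps 1 and 5 and the first inequality in (9) also show that $\limsup S(n)/M(n)=r$. This is a one-sided form of Pruitt's theorem [17].

## 3.2 Multivariate case

Now let $X,X_1,X_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ that are not concentrated on an affine hyperplane. The sample covariance matrix $\widehat\Sigma$ is a.s. invertible for large $n$, and Hotelling's statistic is $t_d^2(n)=n\overline X^{\top}\widehat\Sigma^{-1}\overline X$. As in (1),

$$t_d^2(n)=\frac{(n-1)H(n)}{n-H(n)},\qquad H(n)=\sup_\theta\frac{(\sum_{i\le n}\theta\cdot X_i)^2}{\sum_{i\le n}(\theta\cdot X_i)^2}.$$

So $t_d^2(n)$ and $H(n)$ have the same upper limit.

Let $|\cdot|$ be the maximum norm, $\|\cdot\|$ its operator norm and $e_1,\dots,e_d$ the standard basis. For an invertible matrix $g$ and $0<\varepsilon<1$, put

$$\overline F(g)=P(|gX|>1),\qquad u_\varepsilon(g)=P(\varepsilon<|gX|\le1).$$

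Let $G=[X_1,\dots,X_d]^{-1}$ be the inverse of the matrix with columns $X_1,\dots,X_d$. It exists with positive probability, and expectations involving $G$ are taken over the event that it exists. For integers $j\ge d$ define

$$J(j,\varepsilon)=E\big(u_\varepsilon(G)^{j-d}\,\overline F(G)^{-j}\big).$$

Here $0^0=1$, and the integrand is infinite if $\overline F(G)=0$. We will see that $J(d,\varepsilon)=\infty$. Let

$$\rho=\sup\{j\ge d:\ J(j,\varepsilon)=\infty\text{ for some }\varepsilon\in(0,1)\}.$$

**Theorem 4** *Suppose that $X$ is not concentrated on an affine hyperplane of $\mathbb R^d$.*

*(i) With probability one, $\limsup t_d^2(n)=\rho\in\{d,d+1,\dots,\infty\}$.*

*(ii) If $\rho<\infty$, then $P(|\theta\cdot X|>x)$ is slowly varying in $x$ for every $\theta\ne0$.*

**Proof.** For a finite set $I$ of indices, let $K(I)$ be the convex hull of the points $\pm X_i$, $i\in I$. We call $i\in I$ *$\varepsilon$-outer in $I$* if $X_i\notin\varepsilon K(I)$. An outer index stays outer when other indices are deleted. Let $[n]=\{1,\dots,n\}$ and $K_n=K([n])$. Let $q_n(j,\varepsilon)$ be the probability that at least $j$ indices are $\varepsilon$-outer in $[n]$.

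Steps A and B give the upper bound in (i), and Steps C to E give the lower bound.

*Step A. For $j\ge d$ we have $\sum_nq_n(j,\varepsilon)/n\le C+CJ(j,\varepsilon/d)$.*

The probability that $X_1,\dots,X_n$ do not span $\mathbb R^d$ decreases geometrically. If they span it, choose $d$ of them whose determinant has the largest modulus, and let $g$ map these to $e_1,\dots,e_d$. By Cramer's rule $|gX_i|\le1$ for all $i\le n$. Thus

$$[-1/d,1/d]^d\subset gK_n\subset[-1,1]^d.$$

The $d$ chosen indices are outer, and every outer index satisfies $\varepsilon/d<|gX_i|\le1$. Apart from the geometric term, $q_n(j,\varepsilon)$ is therefore at most

$$n^jE\big(u_{\varepsilon/d}(G)^{j-d}(1-\overline F(G))^{n-j}\big).$$

The claim follows from $\sum_{n\ge j}n^{j-1}(1-x)^{n-j}\le Cx^{-j}$. Since $q_n(d,\varepsilon)\to1$, we also find that $J(d,\varepsilon)$, which does not depend on $\varepsilon$, is infinite.

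*Step B. If $j\ge2$ and $\sum_nq_n(j,\varepsilon)/n<\infty$ for every $\varepsilon$, then $\limsup H(n)\le j-1$.*

Put $b=j+1$, fix $\varepsilon\le1/(2b)$ and write $q_n=q_n(j,\varepsilon)$. Taking a random subsample shows that $q_m\ge q_n\binom mj/\binom nj$ for $j\le m\le n$. Hence $q_n\le C\sum_{n/2\le m\le n}q_m/m\to0$.

For $l\ge1$, let $E(n,l)$ be the following event: there are disjoint sets $A,B\subset[n]$ with $\#A\le l$ and $\#B=jl$ such that every index of $B$ is outer in $[n]\setminus A$. We claim that

$$P(E(n,l))\le(C_1q_m)^l\quad\text{if }m=\lfloor n/(2l)\rfloor\ge j,\tag{12}$$

where $C_1=4(4e)^j$.

To see this, fix $l$ disjoint blocks of length $m$ in $[n]$ and permute the sample at random. Given the sample and suitable sets $A,B$, each block receives exactly $j$ indices of $B$ with probability

$$\binom mj^l\Big/\binom n{jl}\ge\Big(\frac{ml}{en}\Big)^{jl}\ge(4e)^{-jl}.$$

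Given this as well, no block receives an index of $A$ with probability at least $((n/2-l)/n)^l\ge4^{-l}$. In that case each block has at least $j$ indices that are outer in that block. The blocks of the permuted sample are independent, and (12) follows.

If $E(n,l)$ occurs, its defining property survives the deletion of any one index outside $B$. So there are at most $jl$ indices whose deletion destroys it. By exchangeability,

$$P\big(E(n,l)\setminus E(n-1,l)\big)\le\frac{jl}nP(E(n,l)).\tag{13}$$

Choose $m_0\ge j$ such that $C_1q_m\le1/2$ for $m\ge m_0$. By (12) and (13),

$$P(E(2m_0l,l))+\sum_{n>2m_0l}P\big(E(n,l)\setminus E(n-1,l)\big)\le2^{-l}+C\,l\,2^{-l}\sum_m\frac{q_m}m.$$

This is summable in $l$, so a.s. only finitely many of these events occur. For all but finitely many $l$, no $E(n,l)$ with $n\ge2m_0l$ occurs. Moreover, for each fixed $l$ the indicator of $E(n,l)$ is eventually nonincreasing in $n$, and by (12) it tends to 0 in probability. We conclude that a.s., for large $n$, none of the events $E(n,l)$ with $l\le n/(2m_0)$ occurs.

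Take such an $n$. Let $1\ge a_1\ge\dots\ge a_n$ be the ordered norms of $X_1,\dots,X_n$ in the norm with unit ball $K_n$. Since $E(n,1)$ fails, $a_j\le\varepsilon$. Furthermore,

$$a_{bl}\le\varepsilon a_l,\qquad 1\le l\le n/(2m_0).$$

Indeed, let $A$ consist of the first $l$ indices in this order and $B$ of the next $jl$. Then $K([n]\setminus A)\subset a_lK_n$, so $a_{bl}>\varepsilon a_l$ would imply $E(n,l)$.

Let $\nu(n)$ be the least integer with $b^{\nu(n)}>n/(2m_0)$. Then $a_{b^\nu}\le\varepsilon^\nu$ for $\nu\le\nu(n)$, and so

$$\sum_{i\ge j}a_i\le\varepsilon+\sum_{\nu\ge1}b^{\nu+1}\varepsilon^\nu+n\varepsilon^{\nu(n)}\le(1+2b^2)\varepsilon+o(1).$$

A point $x\in aK_n$ satisfies $|\theta\cdot x|\le a\max_{i\le n}|\theta\cdot X_i|$ for every $\theta$. Applying the Cauchy–Schwarz inequality to the first $j-1$ points, we obtain $\sqrt{H(n)}\le\sqrt{j-1}+\sum_{i\ge j}a_i$. Let $\varepsilon\downarrow0$.

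Steps A and B show that $\limsup H(n)\le\rho$. For the rest of the proof we may assume that $\limsup H(n)<\infty$.

*Step C. Let $m(g)=E\min(|gX|,1)$. Then $0<m(g)\le C\overline F(g)$ for all invertible $g$.*

Lemma 2 applies to $\theta_k\cdot X$ and to $-\theta_k\cdot X$ whenever $0\ne\theta_k\to0$. Put $\varphi(\theta)=P(|\theta\cdot X|>1)$. Using the lemma for both signs, we find that

$$h(\theta\cdot X)\sim\varphi(\theta)\sim\varphi(2\theta)\quad\text{as }\theta\to0.\tag{14}$$

This proves (ii).

Choose $c_0>0$ such that $\varphi(\theta)>0$ and $\varphi(2\theta)\le\frac32\varphi(\theta)$ for $0<|\theta|\le c_0$. The function $\varphi$ is lower semicontinuous and nondecreasing along rays, so it is bounded away from 0 on $|\theta|\ge c_0$. Hence $\varphi(2^l\theta)\le C(3/2)^l\varphi(\theta)$ for all $\theta$ and all $l\ge0$. It follows that

$$E\min(|\theta\cdot X|,1)\le\sum_{l\ge1}2^{-l}\varphi(2^l\theta)\le C\varphi(\theta).$$

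Now sum over the rows $\theta$ of $g$.

*Step D. Let $\pi_g(z,\delta)=P(|gX-z|\le\delta)$. If $J(j,\varepsilon)=\infty$, then for every $\delta>0$,*

$$E\big(\pi_G(e_1,\delta)^{j-d}\,m(G)^{-j}\big)=\infty.\tag{15}$$

In words, the $j-d$ additional outer points can be replaced by near copies of one basis point. We prove this by averaging over coordinate systems.

Let $d\gamma$ be Haar measure on $GL_d(\mathbb R)$, which is both left and right invariant. For $0<\delta\le\delta_0=1/(2d)$, let $W_\delta$ be the set of matrices whose entries are within $\delta$ of those of the identity. It has finite positive measure, and $\frac12|y|\le|\omega y|\le\frac32|y|$ for $\omega\in W_\delta$. The product $\prod_{l\le d}\pi_\gamma(e_l,\delta)$ is the probability that $\gamma[X_1,\dots,X_d]\in W_\delta$. By Fubini's theorem, for measurable $f\ge0$,

$$\int f(\gamma)\prod_{l=1}^d\pi_\gamma(e_l,\delta)\,d\gamma=E\int_{W_\delta}f(\omega G)\,d\omega.\tag{16}$$

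We will also use that $m(Zg)\le\max(1,\|Z\|)\,m(g)$ for every invertible $Z$.

Let $Y=\{y:\varepsilon/2\le|y|\le2\}$, and take $\delta=\delta_0$ and $f(\gamma)=P(\gamma X\in Y)^{j-d}m(\gamma)^{-j}$. By Step C and $J(j,\varepsilon)=\infty$, the right side of (16) is infinite.

Let $\delta'>0$. Cover $Y$, and each of the cubes $|y-e_l|\le\delta_0$, by finitely many cubes of radius $\delta'$ with centres in the set being covered. Multiplying out, we find points $z_1,\dots,z_j\in Y$ with $[z_1,\dots,z_d]\in W_{\delta_0}$ and

$$\int m(\gamma)^{-j}\prod_{l=1}^j\pi_\gamma(z_l,\delta')\,d\gamma=\infty.\tag{17}$$

For each $i\le j$ there is a set $B_i\subset[j]$ of $d$ indices, containing $i$, with the following property. The matrix $Z_i$ with columns $z_l$, $l\in B_i$, and with $z_i$ first, satisfies $\|Z_i^{-1}\|\le C_2$, where $C_2$ depends only on $d$ and $\varepsilon$. For $i\le d$ take $B_i=[d]$. For $i>d$, some coordinate of $z_i$ in the basis $z_1,\dots,z_d$ has modulus at least $\varepsilon/3$, and we replace that basis vector by $z_i$. In both cases the entries of $Z_i$ are bounded by 2 and $|\det Z_i|\ge2^{-d}\varepsilon/3$.

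By considering the largest factor we see that

$$\prod_{l=1}^j\pi_\gamma(z_l,\delta')\le\sum_{i=1}^j\pi_\gamma(z_i,\delta')^{j-d}\prod_{l\in B_i}\pi_\gamma(z_l,\delta').$$

So (17) remains true when the product is replaced by one of these $j$ terms. For that $i$, substitute $Z_i\gamma$ for $\gamma$. With $\delta=C_2\delta'$ we get

$$\int m(\gamma)^{-j}\,\pi_\gamma(e_1,\delta)^{j-d}\prod_{l=1}^d\pi_\gamma(e_l,\delta)\,d\gamma=\infty.$$

For small $\delta'$ we can use (16) again. If $\omega\in W_\delta$ and $|\omega y-e_1|\le\delta$, then $|y-e_1|\le4\delta$. We obtain (15) with $4\delta$ in place of $\delta$. This suffices, because $\delta'$ is arbitrarily small.

*Step E. If (15) holds for every $\delta>0$, then $\limsup H(n)\ge j$.*

Fix $\delta<1/(3d)$. Let $\mathcal P_k$ be the set of $(x_1,\dots,x_j)$ for which $g=[x_1,\dots,x_d]^{-1}$ exists and

$$|gx_i-e_1|\le\delta\quad(d<i\le j),\qquad\delta2^{-k-2}<m(g)\le\delta2^{-k-1}.$$

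Let $P_k=P((X_1,\dots,X_j)\in\mathcal P_k)$. By (15), $\sum_{k\ge1}2^{kj}P_k=\infty$.

Let $A_k'$ be the event that $(X_{i_1},\dots,X_{i_j})\in\mathcal P_k$ for some $2^{k-1}<i_1<\dots<i_j\le2^k$. Let $A_k$ be the event that these indices can be chosen so that, in addition, the sum of $|gX_i|$ over all other $i\le2^k$ is less than $\delta$.

Given the $j$ selected points, the additional condition has probability at least $1/2$, by Markov's inequality for $\sum\min(|gX_i|,1)$. When it holds,

$$[-1/d,1/d]^d\subset gK_{2^k}\subset[-1-\delta,1+\delta]^d,$$

and the selected indices are exactly the $\frac12$-outer indices in $[2^k]$. Different selections therefore give disjoint events, and

$$P(A_k)\ge\frac12\binom{2^{k-1}}jP_k\ge\frac12P(A_k').$$

Hence $\sum P(A_k)=\infty$. The events $A_k'$ are independent, so $P(A_k\cap A_l)\le4P(A_k)P(A_l)$ for $k\ne l$. Thus $P(A_k\text{ i.o.})>0$.

On $A_k$, let $\theta\cdot x$ be the sum of the coordinates of $gx$. Its values at the selected points are within $d\delta$ of 1. Its absolute values at the other points add up to at most $d\delta$. Therefore $H(2^k)\ge j-O(\delta)$. The zero-one law and $\delta\downarrow0$ complete the proof. ∎

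# 4 Applications

## 4.1 Repeated $t$-tests

We return to real $X$ and take $E(X)=0$. If the variance is finite, the law of the iterated logarithm shows that $t(n)$ exceeds every level infinitely often. Without a variance, the moment condition that guarantees this depends on the level.

**Corollary 5** *Suppose that $E(X)=0$ and that $X$ is not a.s. zero.*

*(i) We have $\limsup t(n)\ge1$ a.s.*

*(ii) Let $j\ge2$ be an integer. If for some $c>0$*

$$E\big(X\exp(c(\log X)^{1-1/j});X>1\big)<\infty,\tag{18}$$

*then $\limsup t(n)\ge\sqrt j$ a.s.*

*(iii) If $X$ is bounded below and $\overline F(x)\sim x^{-1}\exp(-(\log x)^\beta)$ with $0<\beta<1$, then*

$$\limsup t(n)=\sqrt{\lfloor1/(1-\beta)\rfloor}\quad\text{a.s.}$$

*Consequently every value $\sqrt r$ occurs, and the exponent $1-1/j$ in (18) cannot be lowered.*

**Proof.** (i) Theorem 3(iii) excludes $r=0$.

(ii) Suppose that $\sum w_k^j<\infty$. Hölder's inequality gives $\sum_{i<k}w_i=o(k^{1-1/j})$. By (11) we get $2^kD_k\ge\exp(-o(k^{1-1/j}))$. On the other hand, since $E(X)=0$,

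$$2^kD_k=E(2^k+X;|X|>2^k)\le2E(X;X>2^k).$$

These two bounds contradict (18). Hence $r\ge j$.

(iii) For large $x=2^k$ we have $p_k\sim\overline F(x)/2$ and

$$D_k=2\overline F(x)+\frac1x\int_x^\infty\overline F(y)\,dy\sim\frac1\beta(\log x)^{1-\beta}\,\overline F(x).$$

So $w_k$ has order $k^{\beta-1}$, and $r=\lfloor1/(1-\beta)\rfloor$. If $\beta<1-1/j$, then $r<j$, while the expectation in (18) is finite for every exponent smaller than $\beta$. ∎

**Remark.** The critical values of the one-sided $t$-test at level 5% tend to about $1.645$, which lies between $\sqrt2$ and $\sqrt3$. A true hypothesis $E(X)=0$ is therefore a.s. rejected infinitely often if $\sum w_k^3=\infty$, and a.s. only finitely often otherwise. The sharp exponent in (18) for this test is $2/3$. At the levels 2.5% and 1% it is $3/4$ and $5/6$.

## 4.2 Almost sure behaviour of $T(n)$ and $SV(n)$

For nonnegative $X$ there is no cancellation, and the conclusion is close to those of [9] and [17]. We record it as a companion to the weak limit theorems of [14].

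**Corollary 6** *Suppose that $X\ge0$ is not a.s. constant. Then $r\ge1$, and the following statements hold a.s.*

*(i) The lower limits of $T(n)$ and $SV^2(n)/n$ are equal to $1/r$.*

*(ii) Their upper limits are equal to 0 if $E(X)<\infty$, and to 1 if $E(X)=\infty$.*

**Proof.** For large $n$ we have $t(n)>0$, $T(n)=R^{-2}(n)$ and $SV^2(n)/n=t^{-2}(n)$. Apply Theorem 3 to $X$, and to $-X$, whose index is 0. ∎

If $\overline F$ is regularly varying with a negative index, Theorem 4(ii) shows that $r=\infty$. If $\overline F(x)=\exp(-(\log x)^\beta)$ for $x\ge1$, with $0<\beta<1$, then $D_k\sim\overline F(2^k)$ and $w_k$ has order $k^{\beta-1}$. In that case $r=\lfloor1/(1-\beta)\rfloor$.

## 4.3 The vector $(X,X^2,\dots,X^d)$

For the first $d$ powers of a nonnegative variable, $\rho$ can be read off from the index of $X$. With the last example, this shows that all values in Theorem 4 occur.

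**Theorem 7** *Suppose that $X\ge0$ has index $r$ and is not concentrated on $d$ or fewer points. Then Hotelling's statistic for $(X,X^2,\dots,X^d)$ satisfies*

$$\limsup t_d^2(n)=r+d-1\quad\text{a.s.}$$

**Proof.** The vector is not concentrated on an affine hyperplane. Since $t_d^2(n)\ge t^2(n)$, we may assume that $r<\infty$. Put $v_k=\overline F(2^k)$ and $u_k=p_k/v_k$. Applying (14) to $X$ itself gives $h_k\sim v_k\sim v_{k+1}$. By (4), $u_k$ has the same order as $w_k$.

*Lower bound.* Use the notation of Step 5 with $j=r$. Let $A_k^*$ be the event that, among the first $n_k+d-1$ observations, $d-1$ exceed $2^{k+1}$ and the other $n_k$ are as in $A_k$. Since $n_kv_{k+1}$ has a positive limit, $P(A_k^*)$ has the same order as $P(A_k)$. The union bound of Step 5 again gives $P(A_k^*\cap A_l^*)\le CP(A_k^*)P(A_l^*)$. Hence $P(A_k^*\text{ i.o.})>0$.

On $A_k^*$, let $y_1,\dots,y_{d-1}$ be the large observations and let $y_d$ be one of the $r$ observations in $2^kI_k$. The polynomial

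$$f(x)=1-\prod_{l=1}^d(1-x/y_l)$$

is a linear combination of $x,\dots,x^d$. It is within $\varepsilon$ of 1 at these $r+d-1$ observations. At the others $0\le f(x)\le dx/2^k$, and these values add up to at most $d\varepsilon$. So $H(n_k+d-1)\ge r+d-1-O(\varepsilon)$, and the zero-one law gives the lower bound.

*Upper bound.* We check the condition of Step B for $j=r+d$. Let $\Lambda=d2^d/\varepsilon$. Suppose that $x\ge0$, that $y_d>\Lambda x$, and that $y_l>\Lambda y_{l+1}$ for $l<d$. Lagrange interpolation gives

$$(x,\dots,x^d)=\sum_{l=1}^d\alpha_l\,(y_l,\dots,y_l^d),\qquad \alpha_l=\frac x{y_l}\prod_{i\ne l}\frac{x-y_i}{y_l-y_i},$$

and $\sum|\alpha_l|\le\varepsilon$. If all these numbers are observations, $x$ is therefore not $\varepsilon$-outer. Consequently, if $j$ indices are outer, then at least $r$ of the $j-1$ ratios between consecutive ones among the $j$ largest observations are at most $\Lambda$.

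Outside an event of geometrically small probability, the $j$ largest observations lie in intervals $(2^{k_i},2^{k_i+1}]$ with $k_1\ge\dots\ge k_j\ge0$. For given $k_i$ this has probability at most $n^j(1-v_{k_j+1})^{n-j}\prod_ip_{k_i}$. Dividing by $n$ and summing over $n$ gives at most

$$C\prod_{i=1}^j\frac{p_{k_i}}{v_{k_j}}.\tag{19}$$

It remains to sum (19) when $k_i-k_{i+1}\le L=1+\log_2\Lambda$ for all $i$ in a fixed set $I\subset[j-1]$ of size $r$.

Put $\overline u_k=\max\{u_l:k\le l\le k+jL\}$. Given the $k_i$ with $i\notin I$, the others take a bounded number of values. The product of their factors in (19) is at most $\sum_{i\notin I}\overline u_{k_i}^{\,r}$. In the $i$-th term of this sum, we sum out all variables except $k_i$ and $k_j$, using $\sum_{l\ge k}p_l=v_k$. If $i=j$, we are left with $\sum_ku_k\overline u_k^{\,r}$. If $i\ne j$, we use $p_k/v_k^2\le1/v_{k+1}-1/v_k$ and are left with

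$$\sum_l\overline u_l^{\,r}p_l\sum_{k\le l}\frac{p_k}{v_k^2}\le\sum_l\overline u_l^{\,r}\frac{p_l}{v_{l+1}}.$$

Both expressions are at most $C\sum u_k^{r+1}<\infty$. Step B now gives the result. ∎

# 5 Concluding remarks

1) Theorem 3 identifies the largest and the smallest limit point of $t(n)$ for every nondegenerate distribution. It does not describe the whole set of limit points. It would be interesting to know which closed sets can occur, as Kesten [9] determined for $S(n)/n$.

2) The sample Sharpe ratio is $t(n)/\sqrt n$, and $t_d^2(n)/n$ is the largest squared sample Sharpe ratio among all portfolios of $d$ assets. Excluding short sales restricts $\theta$ to a cone. Theorems 3 and 4 treat a half-line and the whole space. We do not know whether the possible upper limits remain discrete for every polyhedral cone.
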